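# Support Pairs in Distance Metric Learning: The Quadratic Price of Positivity

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how many training pairs are needed to write a distance metric as a linear combination of outer products of pair differences. Let $k$ be the perceptron mistake bound of a data set in $\mathbb{R}^d$. An indefinite matrix needs at most $k$ pairs to classify every pair correctly. We show that a positive semidefinite matrix needs $\Theta(\min(k,d)^2)$ pairs in the worst case, and that with fewer pairs it can be forced to do almost no better than chance. As a consequence, no step-size rule can replace the projection onto the semidefinite cone in online metric learning and keep its guarantee. The proof rests on a bound for the Gaussian width of sparse positive semidefinite matrices of arbitrary rank. In addition, we present an online algorithm that restores the guarantee by adding one closed-form rank-one term to the update.

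## 1 Introduction

Many algorithms for distance metric learning assemble their matrix from the outer products $(x_i-x_j)(x_i-x_j)^\top$ of training pairs. They differ in how they treat the requirement that the matrix be positive semidefinite (PSD). Some drop it and train a pairwise support vector machine [16]. Some allow only nonnegative coefficients [18]. Others project onto the PSD cone after each gradient step [14, 10], which introduces terms that are not outer products of pairs. Jin, Wang and Zhou [10] proposed a further option: keep the direction of the gradient step, and shorten it just enough to stay in the cone. The result is PSD, has coefficients of both signs, and uses one pair per update. Their analysis, however, concerns the algorithm with projection.

This raises a question about the metrics themselves. By analogy with support vectors, call the pairs with nonzero coefficients *support pairs*. How many support pairs does a PSD matrix need? If the data have perceptron mistake bound $k$, then $k$ pairs suffice without positivity, and $k$ projected updates suffice with it. We show that a PSD matrix nevertheless needs $\Theta(\min(k,d)^2)$ support pairs in the worst case. The lower bound holds (a) for two balanced classes separated by a diagonal metric, (b) for any choice of pairs and coefficients, with a free multiple of the identity added, and (c) for any fixed error rate below $1/2$. Hence shortening the step can raise the number of mistakes from $k$ to $\Omega(k^2)$, even on i.i.d. pairs. We also show that one additional rank-one term per update brings the number back to $5k/4$.

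Representer theorems for metric learning [8] show that the solution is a multiple of the identity plus a matrix on the span of the data, but do not say how sparse its coefficients can be. Spectral sparsification [1] reduces any *nonnegative* combination of pairs to $O(d)$ pairs. We know of no earlier superlinear lower bound for PSD combinations with signed coefficients. Our main tool says that unit-trace PSD matrices with $D^2$ nonzero entries have Gaussian width $O(\sqrt{D\ln(en/D)})$. This is classical for rank-one matrices and their convex hull (see [15]). The general case does not follow directly, because a sparse PSD matrix can have dense eigenvectors and dense Cholesky factors. We obtain it with the interpolation method of [4, 12].

## 2 Metrics Built from Pairs

Let $\mathcal{D}=\{(x_i,y_i),\ i=1,\dots,n\}$ be labeled examples with $x_i\in\mathbb{R}^d$ and $|x_i|_2\le R$. Put $v_{i,j}=x_i-x_j$, and let $y_{i,j}$ be $1$ for equal labels and $-1$ for different labels. We write $|v|_A^2=v^\top Av$ when $A\succeq0$, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. We use the following notions.

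- A symmetric matrix $A$ makes a *mistake* on a pair if $y_{i,j}(1-v_{i,j}^\top Av_{i,j})\le0$. We denote by $\operatorname{err}(A)$ the fraction of pairs $i<j$ on which it does so.
- $\mathcal{D}$ is *$k$-separable* if there are $M\succeq0$ and $\gamma>0$ such that $y_{i,j}(1-|v_{i,j}|_M^2)\ge\gamma$ for all $i<j$, and $16R^4|M|_F^2/\gamma^2\le k$.
- $A$ has *at most $s$ support pairs* if, for some real $\beta$ and $\alpha_{i,j}$,

$$A=\beta I+\sum_{(i,j)\in E}\alpha_{i,j}\,v_{i,j}v_{i,j}^\top,\qquad |E|\le s. \tag{1}$$

The matrices in (1) are closed under scaling, so a learned positive threshold in place of $1$ would change nothing. The upper bounds below follow from the perceptron argument [13, 14].

**Proposition 1.** *Let $\mathcal{D}$ be $k$-separable. Then $\operatorname{err}(A)=0$ is attained, with $\beta=0$, by (a) a symmetric matrix with at most $k$ support pairs, and (b) a PSD matrix with at most $2\min(k,d)^2$ support pairs.*

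*Proof.* Start from $A=0$ and let $\lambda=\gamma/(16R^4)$. While there is a mistake $(v,y)$, replace $A$ by $A-\lambda yvv^\top$. On a mistake we have $y\,v^\top(A-M)v\ge\gamma$, so $|A-M|_F^2$ decreases by at least $2\lambda\gamma-16\lambda^2R^4=\gamma^2/(16R^4)$. There are therefore at most $k$ updates, which proves (a).

For (b), project onto the PSD cone after each update. This does not increase $|A-M|_F$, so again there are at most $k$ updates. The range of $A$ stays in the span of the differences used. From the at most $2k$ points involved, choose an affine basis $p_0,\dots,p_q$ of their affine hull, so that $q\le\min(2k-1,d)$. With $u_a=p_a-p_0$ we have

$$u_au_b^\top+u_bu_a^\top=u_au_a^\top+u_bu_b^\top-(p_a-p_b)(p_a-p_b)^\top .$$

Hence $A$ is a combination of the $q(q+1)/2\le2\min(k,d)^2$ pairs of basis points. $\square$

## 3 Number of Support Pairs

We now show that the square in Proposition 1(b) is necessary. We first prove that a sparse PSD matrix cannot correlate strongly with a Gaussian matrix. We then construct data with Gaussian nuisance features, which a metric with few support pairs is unable to ignore.

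### 3.1 Gaussian Width of Sparse PSD Matrices

A *Gaussian matrix* has independent $N(0,1)$ entries. We use the following standard facts.

- **(F1)** (Sudakov–Fernique [2]) If centered Gaussian processes satisfy $\mathbb{E}(X_s-X_t)^2\le\mathbb{E}(Y_s-Y_t)^2$ for all $s,t$, then $\mathbb{E}\sup X\le\mathbb{E}\sup Y$.
- **(F2)** (Concentration [2]) If $f_1,\dots,f_N$ are $1$-Lipschitz functions of a standard Gaussian vector, then $\mathbb{E}\max_jf_j\le\max_j\mathbb{E}f_j+\sqrt{2\ln N}$.
- **(F3)** (Singular values [5]) An $m\times q$ Gaussian matrix with $q\le m$ has $\mathbb{E}\sigma_{\max}\le\sqrt m+\sqrt q$. Each of the events $\sigma_{\max}>\sqrt m+\sqrt q+t$ and $\sigma_{\min}<\sqrt m-\sqrt q-t$ has probability at most $e^{-t^2/2}$.

Fix an integer $1\le D\le n$ and put $h=D\ln(en/D)$. Note that $h\ge D$, $h\ge\ln n$ and $\binom nD\le e^h$. Define

$$\mathcal{K}_D=\{K\in\mathbf{S}_+^{n\times n}:\ \operatorname{tr}K=1,\ K\text{ has at most }D^2\text{ nonzero entries}\}.$$

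For a set $J$ of $D$ indices, let $\mathcal{K}(J)$ consist of the unit-trace PSD matrices in which every column outside $J$ has at most $D$ nonzero entries. Let $\Pi$ be the coordinate projection onto the complement of $J$, and let $W$ be an $n\times n$ Gaussian matrix. The following lemma controls the sparse columns.

**Lemma 1.** *With $m=\lceil256h\rceil$, we have $\mathbb{E}\sup_{K\in\mathcal{K}(J)}\langle K\Pi,W\rangle\le2\sqrt m$.*

The proof is in Appendix A. It compares the Gaussian process with the process $m-\operatorname{tr}(GKG^\top)$, where $G$ is an $m\times n$ Gaussian matrix. Sparsity makes the increments of the second process large, while positivity keeps it below $m$.

**Theorem 1.** *We have*

$$\mathbb{E}\sup_{K\in\mathcal{K}_D}|\langle K,W\rangle|\le50\sqrt{D\ln(en/D)}. \tag{2}$$

*Proof.* A matrix in $\mathcal{K}_D$ has fewer than $D$ columns with more than $D$ nonzero entries, so it lies in some $\mathcal{K}(J)$. Every symmetric $Z$ satisfies $|Z|_F^2\le2|Z\Pi|_F^2+|Z_{JJ}|_F^2$. Let $W'$ be an independent $D\times D$ Gaussian matrix. By (F1), Lemma 1 and (F3),

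$$\mathbb{E}\sup_{\mathcal{K}(J)}\langle K,W\rangle\le\mathbb{E}\sup_{\mathcal{K}(J)}\Big(\sqrt2\langle K\Pi,W\rangle+\langle K_{JJ},W'\rangle\Big)\le2\sqrt{2m}+2\sqrt D,$$

where we used that $K_{JJ}$ is PSD with trace at most $1$. Since $|K|_F\le1$, the functions $W\mapsto\sup_{\mathcal{K}(J)}\langle K,\pm W\rangle$ are $1$-Lipschitz. There are at most $2e^h$ of them. By (F2), the left side of (2) is at most $2\sqrt{514h}+2\sqrt h+\sqrt{2h+2\ln2}\le50\sqrt h$. $\square$

We use Theorem 1 through the following restricted isometry property.

**Lemma 2.** *Let $G$ be an $r\times n$ Gaussian matrix with $r\le n$. Then*

$$\mathbb{E}\sup_{K\in\mathcal{K}_D}\big|\operatorname{tr}(GKG^\top)-r\big|\le200\sqrt{nh}. \tag{3}$$

*Proof.* Let $G'$ be an independent copy of $G$. By Jensen's inequality and the symmetry of $K$, the left side is at most

$$\mathbb{E}\sup_K|\langle K,G^\top G-G'^\top G'\rangle|=\mathbb{E}\sup_K|\langle K,(G+G')^\top(G-G')\rangle|=2\,\mathbb{E}\sup_K|\langle GK,G'\rangle|.$$

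The last step holds because $(G\pm G')/\sqrt2$ are independent Gaussian matrices. Condition on $G$ and apply (F1) on $\mathcal{K}_D\cup(-\mathcal{K}_D)$, using $|GZ|_F\le\sigma_{\max}(G)|Z|_F$. This gives the bound $2\,\mathbb{E}\sigma_{\max}(G)\cdot50\sqrt h\le200\sqrt{nh}$. $\square$

### 3.2 Lower Bound for Distance Metrics

The next lemma provides vectors whose lengths cannot be adjusted separately by any sparsely represented metric.

**Lemma 3.** *For every $\rho\in(0,1)$ there are constants $\delta,c\in(0,1)$ and $Q\ge1$ such that, for all sufficiently large $n$, there are $r\le(n-1)/2$ and vectors*

$$w_i=(1,\ z_i,\ \delta e_i)\in\mathbb{R}\times\mathbb{R}^{2r}\times\mathbb{R}^n,\qquad|w_i|_2\le3,\qquad i=1,\dots,n,$$

*with the following property. Suppose $A=\beta I+\sum_{i,j}K_{ij}w_iw_j^\top$ is PSD, where $K$ is symmetric with at most $cn^2$ nonzero entries. Then there is $\nu\ge0$ such that*

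$$\nu\le|w_i|_A\le Q\nu\quad\text{for all but at most }\rho n\text{ indices }i. \tag{4}$$

The proof, which is based on Lemma 2, is in Appendix B. Placing these vectors at widely separated scales gives our main result.

**Theorem 2.** *For every $\epsilon\in(0,1/2)$ there are $c_\epsilon>0$ and $k_\epsilon$ such that the following holds for all $k,d\ge k_\epsilon$. There is a $k$-separable data set in $\mathbb{R}^d$, with two classes of equal size, on which every PSD matrix $A$ with at most $c_\epsilon\min(k,d)^2$ support pairs satisfies*

$$\operatorname{err}(A)\ge\frac12-\epsilon. \tag{5}$$

*Proof.* Let $L=\lceil3/\epsilon\rceil$, and apply Lemma 3 with $\rho=\epsilon/4$ and with $n$ a large multiple of $2L$. Give each index a level $\ell_i\in\{1,\dots,L\}$ and a label $y_i\in\{\pm1\}$, using each of the $2L$ combinations equally often. Define

$$x_i=y_it_iw_i,\qquad t_i=(8Q)^{-\ell_i}.$$

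These points have norm at most $R=1$ and dimension at most $2n$.

We first check separability. Let $M$ be diagonal, with entry $1$ on the first coordinate, $0$ on the next $2r$, and $\delta^{-2}\big(1/(2t_i^2)-1\big)>0$ on the $i$th of the last $n$. Then $|x_i|_M^2=1/2$ and $x_i^\top Mx_j=y_{i,j}t_it_j$ for $i\ne j$. Therefore

$$y_{i,j}\big(1-|v_{i,j}|_M^2\big)=2t_it_j\ge2(8Q)^{-2L}=:\gamma .$$

Both $1/\gamma$ and the entries of $M$ are bounded in terms of $\epsilon$ alone. Hence the data are $C_\epsilon n$-separable for a constant $C_\epsilon$.

Now let $A\succeq0$ have at most $cn^2/4$ support pairs. Each pair contributes to four entries of $K$, so Lemma 3 applies. Call an index *good* if it satisfies (4). If $i$ and $j$ are good and $\ell_i<\ell_j$, then $|x_j|_A\le\nu t_i/8$, and the triangle inequality gives

$$\tfrac78\,\nu t_i\le|v_{i,j}|_A\le\big(Q+\tfrac18\big)\nu t_i. \tag{6}$$

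In particular $|v_{i,j}|_A\in\mathcal{I}_{\ell_i}$, where $\mathcal{I}_\ell=\nu(8Q)^{-\ell}\cdot[1/2,\,2Q]$. These intervals are disjoint if $\nu>0$, and all equal $\{0\}$ otherwise. So there is a level $\ell^*$ such that $1\notin\mathcal{I}_\ell$ for every $\ell\ne\ell^*$.

Take two distinct levels, both different from $\ell^*$. All pairs of good indices between them fall strictly on the same side of the threshold. On the other hand, exactly half of the $(n/L)^2$ pairs between them have equal labels. At most $2\rho n^2$ ordered pairs involve an index that is not good. The number of ordered pairs on which $A$ makes a mistake is thus at least

$$\frac{(L-1)(L-2)}2\cdot\frac{n^2}{L^2}-2\rho n^2\ge\Big(\frac12-\frac3{2L}-2\rho\Big)n^2\ge\Big(\frac12-\epsilon\Big)n^2,$$

which gives (5).

Finally, given $k$ and $d$, take for $n$ the largest multiple of $2L$ not exceeding $\min(k/C_\epsilon,d/2)$, and pad the points with zeros. The block of $A$ on the original coordinates is PSD, has the form (1), and makes the same predictions. $\square$

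**Remark** By Proposition 1 and Theorem 2, the worst-case number of support pairs is $\Theta(\min(k,d)^2)$, whether we ask for error $0$ or for error $0.49$. The constant $c_\epsilon$ obtained above decays rapidly as $\epsilon\to0$, and we have not optimized it.

On the same data, nonnegative coefficients as in [18] fail with *any* number of pairs. Indeed, by [1], a nonnegative combination $A$ of pairs can be reweighted to a combination $A'$ of $O(n)$ pairs with $A\preceq A'\preceq2A$. Applying (6) to $A'$ still gives $|v_{i,j}|_A\in\mathcal{I}_{\ell_i}$, because $7/(8\sqrt2)>1/2$. Hence (5) holds for $A$ when $n$ is large.

## 4 Algorithm

We now turn to online learning. In round $t$ the learner holds $A_{t-1}\succeq0$ and receives a pair with difference $v_t$ and label $y_t\in\{\pm1\}$. The rule of [10] sets $A_t=A_{t-1}-\lambda_ty_tv_tv_t^\top$ after a mistake, with the largest $\lambda_t\in[0,\lambda]$ that keeps $A_t$ PSD.

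More generally, call a learner a *step-size learner* if each $A_t$ is a PSD linear combination of $I,v_1v_1^\top,\dots,v_tv_t^\top$. This allows adaptive or random step sizes, weight decay, momentum, averaging, and adding multiples of the identity.

**Corollary 1.** *Draw pairs independently and uniformly from the data set of Theorem 2, with $d\ge k$. For every $T\le c_\epsilon k^2$, every step-size learner makes at least $(1/2-\epsilon)T$ mistakes in expectation during the first $T$ rounds. The perceptron with projection makes at most $k$ mistakes in total.*

*Proof.* The matrix $A_{t-1}$ has at most $t-1$ support pairs and is independent of the $t$th pair, so (5) gives the first claim. The second claim is shown in the proof of Proposition 1. $\square$

The guarantee for the projected algorithm therefore does not extend to the shortened step, and some direction other than the observed pairs is needed. The following lemma shows that one direction per update is enough. Like the step size in [10], it is found by solving one linear system.

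**Lemma 4.** *Let $A\succeq0$, $|v|_2\le2R$, $\lambda>0$ and $\omega=4\lambda R^2$. Define*

$$u=(I+2A/\omega)^{-1}v,\qquad A'=A-\lambda vv^\top+2\lambda uu^\top. \tag{7}$$

*Then $A'\succeq0$, and $|A'-M|_F^2\le|A-\lambda vv^\top-M|_F^2+\omega^2/4$ for every $M\succeq0$.*

*Proof.* Dividing the matrices by $\omega$ and the vectors by $2R$, we may assume $\lambda=\omega=1$ and $|v|_2\le1$. Then $v=u+2Au$. Put $p=u^\top v$ and $q=|u|_2^2$. We have $p^2\le q$, and hence

$$0\le2u^\top Au=p-q\le p-p^2\le1/4.$$

For every $x$, the Cauchy–Schwarz inequality gives

$$(v^\top x)^2\le2(u^\top x)^2+8(u^\top Ax)^2\le2(u^\top x)^2+8(u^\top Au)(x^\top Ax)\le2(u^\top x)^2+x^\top Ax,$$

so $A'\succeq0$. Since $u^\top Mu\ge0$, we also have

$$|A'-M|_F^2-|A-vv^\top-M|_F^2\le4u^\top Au-4p^2+4q^2=2(p-q)\big(1-2(p+q)\big).$$

Because $0\le p-q\le p+q$, this is at most $\max_z2z(1-2z)=1/4$. $\square$

**Algorithm 1** Online Metric Learning with a Rank-One Correction

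1: INPUT: learning rate $\lambda>0$, margin parameter $b\ge0$, norm bound $R$
2: Set $A_0=0$ and $\omega=4\lambda R^2$
3: **for** $t=1,\dots,T$ **do**
4: &emsp; Receive $(v_t,y_t)$
5: &emsp; **if** $y_t(1-|v_t|_{A_{t-1}}^2)>b$ **then** $A_t=A_{t-1}$
6: &emsp; **else if** $y_t=-1$ **then** $A_t=A_{t-1}+\lambda v_tv_t^\top$
7: &emsp; **else** $u_t=(I+2A_{t-1}/\omega)^{-1}v_t$ and $A_t=A_{t-1}+2\lambda u_tu_t^\top-\lambda v_tv_t^\top$
8: **end for**

The inverse in line 7 is maintained by at most two Sherman–Morrison updates per round. If the positive term is added first, every matrix being inverted is at least $I$. Each round thus takes $O(d^2)$ arithmetic operations in the worst case.

**Theorem 3.** *Let $f_t(A)=\max(0,\,b-y_t(1-|v_t|_A^2))$. All iterates of Algorithm 1 are PSD, and for every $M\succeq0$,*

$$\sum_{t=1}^Tf_t(A_{t-1})-\sum_{t=1}^Tf_t(M)\le\frac{|M|_F^2}{2\lambda}+10\lambda R^4T. \tag{8}$$

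*On pairs from a $k$-separable data set with margin $\gamma$, the choice $b=0$ and $\lambda=\gamma/(20R^4)$ gives at most $5k/4$ mistakes.*

*Proof.* Let $\mathcal{U}$ be the set of rounds in which line 6 or 7 is executed, and put $\Delta_t=y_tv_t^\top(A_{t-1}-M)v_t$. By Lemma 4, for $t\in\mathcal{U}$ we have $A_t\succeq0$ and

$$|A_t-M|_F^2\le|A_{t-1}-M|_F^2-2\lambda\Delta_t+\tfrac54\omega^2.$$

Summing gives $\sum_{t\in\mathcal{U}}\Delta_t\le|M|_F^2/(2\lambda)+10\lambda R^4|\mathcal{U}|$. We have $f_t(A_{t-1})-f_t(M)\le\Delta_t$ for $t\in\mathcal{U}$, and $f_t(A_{t-1})=0$ otherwise, which proves (8). In the separable case $\mathcal{U}$ is the set of mistakes and $\Delta_t\ge\gamma$ on it. Therefore $|\mathcal{U}|\le20R^4|M|_F^2/\gamma^2\le5k/4$. $\square$

Exact projection gives (8) with $8$ in place of $10$ [17]. It requires an eigenvector [14], which has to be approximated, either by iteration or by updating an eigendecomposition [7]. The LogDet updates of [6, 9] are closed-form and take $O(d^2)$ time, but their bounds involve the LogDet divergence from $M$ to the initial matrix, which is infinite for singular $M$. Algorithm 1 is closed-form and has a dimension-free bound for every $M\succeq0$.

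## 5 Conclusion

We have determined the worst-case number of pairs needed to represent an accurate distance metric. In high dimension, positivity raises it from at most $k$ to $\Theta(k^2)$. It follows that step-size control cannot substitute for projection, whereas one extra rank-one term per update can. Our lower bound is a worst-case statement, and it would be useful to identify conditions on the data under which $O(k)$ support pairs suffice.

## Appendix A: Proof of Lemma 1

*Proof.* We follow the interpolation in [12, Theorem 2.1]. That theorem assumes an almost sure comparison of increments. Ours holds only with high probability, so we give the computation.

Let $G$ be an $m\times n$ Gaussian matrix independent of $W$. Let $\Omega$ be the event that $|Gx|_2^2\ge(m/2)|x|_2^2$ for all $x$ with at most $2D$ nonzero entries. The support of any such $x$ lies in one of at most $e^{2h}$ unions of two $D$-sets. Moreover $\sqrt m-\sqrt{2D}-\sqrt{10h}\ge\sqrt{m/2}$. By (F3),

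$$\Pr(\Omega^c)\le e^{2h-5h}\le n^{-3}.$$

Choose a $(1/n)$-net $\mathcal{N}\subseteq\mathcal{K}(J)$ in the Frobenius norm with $\ln|\mathcal{N}|\le n^2\ln(3n)\le2n^3$. For $K\in\mathcal{N}$ put

$$X_K=m-\operatorname{tr}(GKG^\top),\qquad Y_K=\sqrt m\,\langle K\Pi,W\rangle .$$

Since $K\succeq0$, we have $X_K\le m$. With $\theta=n^3$, define

$$F(z)=\frac1\theta\ln\sum_{K\in\mathcal{N}}e^{\theta z_K},\qquad\psi(t)=\mathbb{E}F\big(\sqrt t\,X+\sqrt{1-t}\,Y\big).$$

The derivatives $\pi_K=\partial_KF$ form a probability vector, and $\partial_K\partial_{K'}F=\theta(\pi_K\mathbf{1}_{K=K'}-\pi_K\pi_{K'})$.

Since $\operatorname{tr}K=1$, Gaussian integration by parts gives $\mathbb{E}[X_K\varphi(G)]=-\mathbb{E}\langle GK,\nabla\varphi(G)\rangle$ for smooth bounded $\varphi$ whose gradient grows polynomially. Also $\nabla_GX_{K'}=-2GK'$. Using these identities, and ordinary integration by parts in $W$, we obtain for $0<t<1$

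$$\begin{aligned}\psi'(t)&=\frac12\,\mathbb{E}\sum_{K,K'}\partial_K\partial_{K'}F\cdot\big(2\langle GK,GK'\rangle-m\langle K\Pi,K'\Pi\rangle\big)\\&=\frac\theta4\,\mathbb{E}\sum_{K,K'}\pi_K\pi_{K'}\big(2|G(K-K')|_F^2-m|(K-K')\Pi|_F^2\big).\end{aligned}$$

Each column of $(K-K')\Pi$ has at most $2D$ nonzero entries, so the last bracket is nonnegative on $\Omega$. It is always at least $-2m$, because $|K-K'|_F^2\le2$ for unit-trace PSD matrices. Hence $\psi'(t)\ge-\theta m\Pr(\Omega^c)/2\ge-m/2$.

From $\max_Kz_K\le F(z)\le\max_Kz_K+2$ we conclude that

$$\mathbb{E}\max_{K\in\mathcal{N}}Y_K\le\psi(0)\le\psi(1)+\frac m2\le\frac{3m}2+2.$$

Divide by $\sqrt m$. Passing from the net to $\mathcal{K}(J)$ adds at most $\mathbb{E}|W|_F/n\le1$. The total is $\frac32\sqrt m+2/\sqrt m+1\le2\sqrt m$, since $m\ge256$. $\square$

## Appendix B: Proof of Lemma 3

*Proof.* We use two further published facts.

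- **(F4)** (Carbery–Wright [3]) There is an absolute constant $C_0$ such that every nonzero polynomial $f$ of degree at most two in a standard Gaussian vector satisfies $\Pr\big(|f|\le t(\mathbb{E}f^2)^{1/2}\big)\le C_0\sqrt t$ for all $t>0$.
- **(F5)** (Symmetrization and contraction [2]) Let $a_i$ be i.i.d., let $\varepsilon_i$ be independent random signs, and let $\phi$ be $\Lambda$-Lipschitz. For any class of functions $f$,
$$\mathbb{E}\sup_f\sum_i\big[\phi(f(a_i))-\mathbb{E}\phi(f(a_i))\big]\le2\Lambda\,\mathbb{E}\sup_f\sum_i\varepsilon_if(a_i).$$

**Step 1: the vectors.** Let $r=\lceil pn\rceil$ for a constant $p\le1/4$. Let $G_1,G_2$ be independent $r\times n$ Gaussian matrices with columns $g_i$ and $g_i'$. Put

$$z_i=(g_i,\,2g_i')/\sqrt r,\qquad a_i=(1,\,g_i,\,g_i').$$

We choose constants $\tau,p,\delta,c\in(0,1)$, in this order and depending only on $\rho$, so that for large $n$ the following hold together with positive probability.

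(i) For every $B\succeq0$ with $\operatorname{tr}B=1$, at most $\rho n/3$ indices satisfy $a_i^\top Ba_i\le\tau$.

(ii) $\sum_ia_ia_i^\top\preceq16nI$, and $|z_i|_2^2\le7$ for all $i$.

(iii) For $j=1,2$ and every $P\succeq0$ with at most $cn^2+n$ nonzero entries,

$$\Big|\frac1r\operatorname{tr}(G_jPG_j^\top)-\operatorname{tr}P\Big|\le\frac{\delta^2p}{16}\operatorname{tr}P.$$

For (i) we use the small-ball method [11]. Let $\phi$ equal $1$ up to $\tau$, equal $0$ from $2\tau$ on, and be linear in between. Since $\mathbb{E}a_i^\top Ba_i=1$, (F4) and (F5) give

$$\mathbb{E}\sup_B\sum_i\phi(a_i^\top Ba_i)\le C_0n\sqrt{2\tau}+\frac2\tau\,\mathbb{E}\,\sigma_{\max}\Big(\sum_i\varepsilon_ia_ia_i^\top\Big). \tag{9}$$

The last matrix is the sum of $(\sum_i\varepsilon_i)I$, a border formed by the vector $\sum_i\varepsilon_i(g_i,g_i')$, and a block that, given the signs, is a difference of two centered Wishart matrices. Each has expected norm $O(\sqrt{nr})$, the last by (F3). Choosing first $\tau$ and then $p$ small makes the right side of (9) at most $\rho n/30$. By Markov's inequality, (i) fails with probability at most $1/10$.

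By (F3) and a union bound, (ii) fails with probability tending to zero. Note that (ii) implies $|w_i|_2\le3$.

Set $\delta^2=\rho\tau/96$. For (iii), take $D=\lceil c_1n\rceil$ with $c_1$ so small that $200\sqrt{nh}\le\delta^2pr/160$ for large $n$. This is possible because $h/n\to c_1\ln(e/c_1)$. Let $c=c_1^2/2$, so that $cn^2+n\le D^2$ for large $n$. By Lemma 2 and Markov's inequality, (iii) fails with probability at most $2/10$. We fix a realization satisfying (i)–(iii).

**Step 2: the metric cannot ignore the Gaussian coordinates.** Let $A$ be as in the lemma. The dimension exceeds $n$, so some nonzero vector is orthogonal to all $w_i$. Hence $\beta\ge0$. The following three diagonal blocks of $A$ are PSD:

$$A_1=\beta I+\frac1rG_1KG_1^\top,\qquad A_2=\beta I+\frac4rG_2KG_2^\top,\qquad P=\beta I+\delta^2K.$$

Put $\kappa=\operatorname{tr}K$, $\sigma=\operatorname{tr}P+\beta n$ and $\xi=p\sigma/16$. Since $K=(P-\beta I)/\delta^2$, applying (iii) to $P$ and to $\beta I$ gives $|\operatorname{tr}(G_jKG_j^\top)/r-\kappa|\le\xi$ for $j=1,2$. Therefore

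$$\operatorname{tr}A_1\ge\beta r+\kappa-\xi,\qquad0\le\operatorname{tr}A_2\le\beta r+4\kappa+4\xi .$$

The first inequality gives $\kappa\le\operatorname{tr}A_1+\xi$. The two together give $\frac34\beta r\le\operatorname{tr}A_1+2\xi$. It follows that

$$\sigma=\delta^2\kappa+2\beta n\le\Big(1+\frac{8n}{3r}\Big)(\operatorname{tr}A_1+2\xi)\le\frac{4n}r\operatorname{tr}A_1+\frac\sigma2,$$

and hence

$$\operatorname{tr}P\le\sigma\le\frac{8n}r\operatorname{tr}A_1. \tag{10}$$

**Step 3: most lengths are comparable.** Write $w_i=Sa_i+\bar w_i$, where $\bar w_i=(0,0,\delta e_i)$ and $S$ is the linear map $(s,g,g')\mapsto(s,\,g/\sqrt r,\,2g'/\sqrt r,\,0)$. Let $B=S^\top AS\succeq0$ and $\mu=\sqrt{\operatorname{tr}B}$. Since $A_1/r$ is a diagonal block of $B$, we have $\mu^2\ge\operatorname{tr}A_1/r$. By (ii) and (10),

$$\sum_i|Sa_i|_A^2\le16n\mu^2,\qquad\sum_i|\bar w_i|_A^2=\delta^2\operatorname{tr}P\le8\delta^2n\mu^2=\frac{\rho\tau}{12}\,n\mu^2. \tag{11}$$

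If $\mu=0$, then $|w_i|_A=0$ for all $i$ and we take $\nu=0$. Otherwise, by (i) and (11), each of the three inequalities

$$|Sa_i|_A\ge\sqrt\tau\,\mu,\qquad|Sa_i|_A\le\sqrt{48/\rho}\;\mu,\qquad|\bar w_i|_A\le\sqrt\tau\,\mu/2$$

fails for at most $\rho n/3$ indices. For the remaining indices, the triangle inequality gives (4) with $\nu=\sqrt\tau\,\mu/2$ and $Q=1+2\sqrt{48/(\rho\tau)}$. $\square$

## References

[1] J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41(6), 2012.

[2] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

[3] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb{R}^n$. *Mathematical Research Letters*, 8, 2001.

[4] S. Chatterjee. An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424, 2005.

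[5] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

[6] J. V. Davis, B. Kulis, P. Jain, S. Sra, and I. S. Dhillon. Information-theoretic metric learning. In *International Conference on Machine Learning*, 2007.

[7] M. Gu and S. C. Eisenstat. A stable and efficient algorithm for the rank-one modification of the symmetric eigenproblem. *SIAM Journal on Matrix Analysis and Applications*, 15(4), 1994.

[8] P. Jain, B. Kulis, J. V. Davis, and I. S. Dhillon. Metric and kernel learning using a linear transformation. *Journal of Machine Learning Research*, 13:519–547, 2012.

[9] P. Jain, B. Kulis, I. S. Dhillon, and K. Grauman. Online metric learning and fast similarity search. In *Advances in Neural Information Processing Systems*, 2008.

[10] R. Jin, S. Wang, and Y. Zhou. Regularized distance metric learning: Theory and algorithm. In *Advances in Neural Information Processing Systems*, 2009.

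[11] V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *International Mathematics Research Notices*, 2015.

[12] I. Nourdin, G. Peccati, and F. G. Viens. Comparison inequalities on Wiener space. *Stochastic Processes and their Applications*, 124(4), 2014.

[13] A. B. J. Novikoff. On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*, 1962.

[14] S. Shalev-Shwartz, Y. Singer, and A. Y. Ng. Online and batch learning of pseudo-metrics. In *International Conference on Machine Learning*, 2004.

[15] D. Song and P. A. Parrilo. On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones. arXiv:2105.02080, 2021.

[16] J.-P. Vert, J. Qiu, and W. S. Noble. Metric learning pairwise kernel for graph inference. arXiv:q-bio/0610040, 2006.

[17] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *International Conference on Machine Learning*, 2003.

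[18] W. Zuo, F. Wang, D. Zhang, L. Lin, Y. Huang, D. Meng, and L. Zhang. Iterated support vector machines for distance metric learning. arXiv:1502.00363, 2015.
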